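\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\size}{\operatorname{size}}

\title{Flow Rounding Methods for the Minimum Imbalance Problem\\ with Any Number of Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an observational study with nominal covariates, the \emph{min-imbalance} problem asks for a subset of the controls, of prescribed size, whose level counts are as close as possible to those of the treatment group. Hochbaum and Rao solved it by network flow for two covariates. For three covariates it is NP-hard. We extend the flow method to any number of covariates. Let $N$ be the number of samples, and let $K$ be the total number of levels outside the two covariates with the most levels. In expected time $N\poly(K,\log N)$ we find a selection whose imbalance exceeds the optimum by $O(K^2)$. The error depends neither on the sample size nor on the two largest covariates, and it is zero when there are only two covariates. Earlier rounding methods had either an error that grows with the instance or a running time whose exponent grows with $K$. We also show that an error linear in $K$ is unavoidable under standard complexity assumptions.
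\end{abstract}

\section{Introduction}

An observational study compares $n$ treatment samples with samples chosen from a larger group of $n'$ controls. Each of $P$ nominal covariates divides the samples into \emph{levels}. To limit bias, one would like the chosen controls to occupy every level in the same numbers as the treatment samples. This is the \emph{fine balance} condition of Rosenbaum, Ross and Silber \cite{RRS}. It often cannot be met, and one then minimizes the \emph{imbalance}, the sum over all levels of the absolute differences between the two counts \cite{Yang,BVZ}.

Bennett, Vielma and Zubizarreta \cite{BVZ} showed that linear programming solves the problem for $P=2$. Hochbaum and Rao \cite{HR} reduced that case to one maximum flow computation, with running time $O(n'^{3/2}\log^2 n)$, and proved NP-hardness for $P=3$. Later flow algorithms lower the time for $P=2$ to almost linear \cite{CKL,BCK}, and most recently to linear up to logarithmic factors \cite{Wice}. Little room is left in the running time. The remaining restriction is the number of covariates.

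We consider studies with two covariates that may have very many levels, such as hospital and surgical procedure, together with further covariates such as sex and age group. Let $k_1\ge k_2\ge\dots\ge k_P$ be the numbers of levels, and put
\[
N=n+n',\qquad K=k_3+\dots+k_P .
\]
The problem is then a network flow problem with about $K$ side constraints.

Known methods for such problems are of three kinds. The first kind is exact. The randomized algorithm of Lassota and Ligthart \cite{LL} for matching programs with additional rows applies here, but the exponent of its running time grows with $K$. For related balancing problems, Hochbaum, Levin and Rao \cite{HLR} give fixed-parameter algorithms when all covariates have few levels.

The second kind rounds a fractional matching with a loss that depends only on $K$. Grandoni, Ravi, Singh and Zenklusen \cite{GRSZ} obtain loss $O(K^2)$, and two recent manuscripts, as reported in \cite{BKV}, obtain $O(K)$. These algorithms are polynomial only for fixed $K$.

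The third kind is polynomial for every $K$, but its loss grows with the instance. Alon and Graur \cite{AG} split a necklace with $K$ colors using $O(K\log N)$ cuts. Balasubramanian, Kalyanasundaram and Velauthapillai \cite{BKV} round a colored bipartite $b$-matching with loss $O(\log N)$ in each color.

Our main result, Theorem \ref{thm:main}, has an error independent of $N$ and a running time that is nearly linear in $N$ and polynomial in $K$. For every $P$ it gives a selection $S$ whose imbalance satisfies
\[
IM(S)\le \OPT+120K^2
\]
in expected time $N\poly(K,\log N)$. At $K=0$ this is the exact two-covariate theorem, with the running time of \cite{Wice}. We claim no improvement in that case. For $K>0$ we know of no earlier algorithm that is polynomial in both $N$ and $K$ and has an error bounded by a function of $K$ alone.

The method builds on two earlier ideas. One is the use of the Stromquist--Woodall theorem \cite{SW} to round along alternating paths, which is due to \cite{GRSZ}. The other is the procedure of Alon and Graur \cite{AG}, which halves the undecided intervals in each round at a cost of $O(K)$ cuts. We show that the same number of cuts can shrink these intervals by any factor $R$, in time $R^{O(K)}$. Taking $R=N^{\Theta(1/K)}$ keeps the time nearly linear and leaves only $O(K)$ rounds. To start this procedure we need a fractional flow supported on $O(K)$ paths, and we show how to find one in nearly linear time.

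The contributions are as follows.
\begin{itemize}
\item An algorithm for any number of covariates with additive error $O(K^2)$. It takes expected time $N\poly(K,\log N)$, or deterministic time $N^{1+o(1)}\poly(K)$.
\item A finer bound for the same algorithm. For fixed $P$ the error is $O(K\log(2+k_2/K))$, and it is $O(K)$ whenever $k_2=O(K)$ or $k_2\le N^{O(1/K)}$.
\item A polynomial time algorithm for necklace splitting with a number of cuts that is quadratic in the number of colors and independent of the number of beads.
\item Lower bounds for $P=3$. Error $cK$ is NP-hard for some $c>0$, and error $o(K)$ is W[1]-hard. Even with a binary third covariate, exact solution is as hard as detecting a triangle in a graph.
\end{itemize}

{\bf Paper overview:} Section \ref{sec:prelim} fixes notation. Section \ref{sec:lp} solves the linear relaxation by a small number of flow computations. Section \ref{sec:cycles} simplifies the fractional solution. Section \ref{sec:round} rounds it and proves the main theorem, and Section \ref{sec:concl} concludes. Appendix \ref{app:hard} contains the lower bounds, and Appendix \ref{app:cited} states the cited results used in the proofs.

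\section{Preliminaries and notations}\label{sec:prelim}

We follow the notation of \cite{HR}. Level $i$ of covariate $p$ contains $\ell_{p,i}$ treatment samples and the set $L'_{p,i}$ of controls. Every level contains at least one sample, so $k_p\le N$. A \emph{selection} is a set of $q$ controls, where $q\le n'$ is given. The usual choice is $q=n$. A \emph{fractional selection} is a vector $z\in[0,1]^{n'}$ with $\sum_j z_j=q$. We identify a set with its indicator vector and define
\[
dis(z,p,i)=\sum_{j\in L'_{p,i}}z_j-\ell_{p,i},\qquad
IM(z)=\sum_{p=1}^P\sum_{i=1}^{k_p}|dis(z,p,i)| .
\]
Let $\OPT$ and $\LP$ be the minima of $IM$ over selections and over fractional selections. Then $\LP\le\OPT$.

Write $IM_{12}(z)$ for the terms of $IM(z)$ with $p\le2$, and $\Delta(z)\in\mathbb R^K$ for the vector of discrepancies with $p\ge3$. Thus
\[
IM(z)=IM_{12}(z)+\|\Delta(z)\|_1 .
\]
A covariate with one level contributes the same amount to every selection, so we assume $k_p\ge2$ for $p\ge3$. If $P=1$ we add a second covariate with one level. Put $d=K+1$. When $P\ge3$ we have $3\le P\le d\le PN$. Logarithms are to base 2 unless a base is shown.

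The \emph{cyclomatic number} of a multigraph is its number of edges, minus its number of nodes, plus its number of components. It equals the dimension of the space of circulations, for any orientation of the edges. In a multigraph of minimum degree at least two, a \emph{thread} is a maximal path, possibly closed, whose inner nodes have degree two. A component that is a cycle counts as one thread, with an arbitrary node as both ends. The threads partition the edges.

\begin{lemma}\label{lem:threads}
A nonempty multigraph with minimum degree at least two and cyclomatic number $\nu$ has at most $3\nu$ threads, and $\sum_v(\deg v-2)\le 2\nu-2$.
\end{lemma}
\begin{proof}
The sum equals twice the number of edges minus twice the number of nodes, which gives the second claim. For the first, replace each thread by one edge. Each component becomes either a single loop or a graph of minimum degree at least three. In the latter case, if it has $a$ edges, $b$ nodes and cyclomatic number $\nu'$, then $a=\nu'+b-1\le\nu'+2a/3$. Hence $a\le3\nu'$.
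\end{proof}

\section{A Lagrangian flow formulation for any $P$}\label{sec:lp}

We use the network of \cite{HR} for the first two covariates. It has a source $s$, a sink $t$, and \emph{level nodes} $(1,i)$ and $(2,i)$. A control in $L'_{1,i_1}\cap L'_{2,i_2}$ is represented by a \emph{control arc} from $(1,i_1)$ to $(2,i_2)$ of capacity one. There are also \emph{level arcs} from $s$ to each $(1,i)$ and from each $(2,i)$ to $t$. For a level arc $a$, write $\ell_a$ for the treatment count of its level. The network has $m=n'+k_1+k_2\le3N$ arcs. Fractional selections correspond to $s$--$t$ flows of value $q$, and selections correspond to integer flows.

The other covariates enter through prices on the control arcs.

\begin{lemma}\label{lem:oracle}
For any rational $\pi\in\mathbb R^K$, the minimum of $IM_{12}(z)+\pi\cdot\Delta(z)$ over fractional selections is attained by a selection. It is found by one minimum cost flow computation on $O(N)$ arcs.
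\end{lemma}
\begin{proof}
Give each control arc the sum of the prices $\pi_{p,i}$ of its levels with $p\ge3$. Replace each level arc $a$ by two parallel arcs, one of capacity $\ell_a$ and cost $-1$, and one of capacity $n'$ and cost $1$. The least cost of sending $f\le n'$ units through this pair is $|f-\ell_a|-\ell_a$. So the least cost of a flow extending $z$ differs from the stated objective by a constant. The capacities and $q$ are integers, so there is an integer optimal flow.
\end{proof}

For $K=0$ this solves the problem exactly, as in \cite{HR}. From now on $P\ge3$. Put $M=10P^2N^2$.

\begin{lemma}\label{lem:lp}
One can find a fractional selection $z$, with entries that are multiples of $1/M$, such that $IM(z)\le\LP+1/5$. This takes $\poly(K,\log N)$ minimum cost flow computations with costs of $\poly(K,\log N)$ bits, and $N\poly(K,\log N)$ further time.
\end{lemma}
\begin{proof}
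Consider the following linear program in the $d$ variables $(\pi,\tau)$:
\[
B=\max\bigl\{\tau:\ \pi\in[-1,1]^K,\ \ \tau\le IM_{12}(S)+\pi\cdot\Delta(S)\ \text{ for every selection }S\bigr\}.
\]
If $(\pi,\tau)$ is feasible, Lemma \ref{lem:oracle} gives $\tau\le IM_{12}(z)+\pi\cdot\Delta(z)\le IM(z)$ for every fractional selection $z$. Hence $B\le\LP$.

Each inequality has encoding length $O(K\log N)$, and Lemma \ref{lem:oracle} is a separation oracle. By Theorem \ref{thm:gls} we obtain, within the stated bounds, an optimal dual solution that uses at most $d$ of the inequalities returned by the oracle. It gives weights $\mu_S\ge0$ on at most $d$ selections, with $\sum\mu_S=1$ and
\[
\sum_S\mu_S IM_{12}(S)+\Bigl\|\sum_S\mu_S\Delta(S)\Bigr\|_1\le B .
\]
Since $IM_{12}$ is convex and $\Delta$ is affine, $z^*=\sum_S\mu_S\mathbf 1_S$ satisfies $IM(z^*)\le B\le\LP$.

Round all weights but one down to multiples of $1/M$, and adjust the last so that the sum is one. This changes $z^*$ by at most $2dN/M$ in the $\ell_1$ norm. It therefore changes $IM$ by at most $2dNP/M\le1/5$.
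\end{proof}

\section{A fractional flow with few cycles}\label{sec:cycles}

Let $x$ be the flow corresponding to the vector $z$ of Lemma \ref{lem:lp}. All later vectors on the arcs will lie in the box
\[
X=\{y:\ \lfloor x_a\rfloor\le y_a\le\lceil x_a\rceil\text{ for every arc }a\}.
\]
For $y\in X$, which need not be a flow, define
\[
F(y)=\sum_{\text{level arcs }a}|y_a-\ell_a|+\|\Delta(y)\|_1 ,
\]
where $\Delta$ is applied to the entries on the control arcs. Then $F(x)=IM(z)$.

Give every arc a \emph{label} $w_a\in\mathbb Z^d$. For a control arc, the first $K$ coordinates indicate its levels with $p\ge3$, and the last coordinate is zero. For a level arc, the first $K$ coordinates are zero. Its last coordinate is $1$ if $\lfloor x_a\rfloor\ge\ell_a$, and $-1$ otherwise. Because $\ell_a$ is an integer, $|y_a-\ell_a|$ is affine on $X$ with this slope. Consequently
\begin{equation}\label{eq:lip}
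F(y')\le F(y)+\Bigl\|\sum_a (y'_a-y_a)w_a\Bigr\|_1\qquad\text{for all }y,y'\in X .
\end{equation}

We want to change $x$ by a circulation so that few cycles of fractional arcs remain, while nearly preserving $\sum_a x_aw_a$. A vertex of a suitable polytope would do, but finding one by successive elimination steps is too slow. We use divide and conquer with contraction, in the manner of Eppstein's offline spanning tree algorithm \cite{Epp}.

\begin{lemma}\label{lem:reduce}
Consider a directed multigraph with $m$ arcs, integer bounds $\alpha_a\le0\le\beta_a$, and labels $w_a\in\mathbb Z^d$. Put $W=\sum_a\|w_a\|_1$. Call an arc \emph{free} for a circulation $\delta$ if $\alpha_a<\delta_a<\beta_a$. One can find an integer circulation $\alpha\le\delta\le\beta$ such that the free arcs have cyclomatic number at most $d$, and
\[
\Bigl\|\sum_a\delta_aw_a\Bigr\|_1\le2mW .
\]
The time is $m\poly(d,\log m,b)$, where $b$ bounds the bit length of the numbers.
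\end{lemma}
\begin{proof}
The procedure is recursive. Each call begins by compressing its graph. It deletes the arcs that are not free for the zero circulation, and then repeatedly deletes nodes of degree at most one. It replaces each thread by a single arc, whose variable is the amount pushed along the thread. The bounds of this arc are the tightest bounds imposed by the thread. Its label is the sum of the labels along the thread, with a minus sign for backward arcs.

A compressed arc is free exactly when all arcs of its thread are free. So expanding a circulation does not change the cyclomatic number of the free arcs. If the compressed graph has cyclomatic number $\nu$, it has at most $3\nu$ arcs by Lemma \ref{lem:threads}.

\emph{Base case, $\nu\le4d$.} Find a vertex of the polytope of circulations $\delta$ that obey the bounds and satisfy $\sum_a\delta_aw_a=0$. This polytope contains zero. The free arcs at a vertex have cyclomatic number at most $d$. Otherwise they would support a nonzero circulation satisfying the $d$ label equations, and we could move along it in both directions. Round the vertex to an integer circulation, with each entry replaced by its floor or ceiling. The bounds are integers, so they remain satisfied and no new arc becomes free. The arcs of the call represent disjoint sets of original arcs, so the label sum changes by at most $W$ in the $\ell_1$ norm.

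\emph{Recursive case, $\nu>4d$.} Choose a spanning forest and set aside $\lfloor\nu/2\rfloor$ arcs outside it. Call the procedure on the remaining graph, which has cyclomatic number $\lceil\nu/2\rceil$. Shift the bounds by the circulation returned, and restore the arcs set aside. The free arcs now have cyclomatic number at most $d+\lfloor\nu/2\rfloor$. Call the procedure again and return the sum of the two circulations. By induction its free arcs have cyclomatic number at most $d$.

Both recursive calls have cyclomatic number at most $\nu/2+d$. Hence a call at depth $j$ has $\nu\le2d+m/2^j$. The depth is at most $\lceil\log m\rceil$, and there are at most $2m$ base cases. Only the base cases change the label sum, which proves the error bound.

A call at depth $j\ge1$ receives at most $3(2d+m/2^{j-1})$ arcs. The calls at one depth therefore handle $O(dm)$ arcs in total. Each base case has $O(d)$ variables. All numbers passed between calls are integers of $O(b+\log m)$ bits. The time bound follows.
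\end{proof}

\begin{corollary}\label{cor:flow}
In $N\poly(K,\log N)$ further time one can find a flow $x'\in X$ of value $q$, with entries that are multiples of $1/M$, such that $F(x')\le\LP+1$. Its fractional arcs form at most $3d$ threads, and their number $r$ is at most $2k_2+2d$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:reduce} with $\alpha_a=M(\lfloor x_a\rfloor-x_a)$ and $\beta_a=M(\lceil x_a\rceil-x_a)$, and put $x'=x+\delta/M$. The free arcs are the fractional arcs of $x'$. Since $W\le3NP$, inequality \eqref{eq:lip} gives
\[
F(x')\le F(x)+18N^2P/M\le\LP+1/5+3/5 .
\]
All supplies are integers, so no node meets exactly one fractional arc. Lemma \ref{lem:threads} thus applies to the graph of fractional arcs and bounds its number of threads. Every arc meets $s$ or one of the $k_2$ nodes $(2,i)$. Summing the degrees of these nodes gives $r\le2(k_2+1)+2d-2$.
\end{proof}

\section{Rounding the flow to a selection}\label{sec:round}

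Rounding consistently along a thread preserves flow balance at its inner nodes. Each change of rounding direction violates the balance of one node by one unit. We therefore seek a rounding that nearly preserves the label sum and has few changes of direction.

The next lemma shows that a continuous version of such a rounding exists. It is the halving argument of Stromquist and Woodall \cite{SW}, applied to a step function in place of a constant.

\begin{lemma}\label{lem:exist}
Let $I$ be a bounded interval, let $u:I\to\mathbb R^d$ be bounded and measurable, and let $\theta:I\to[0,1]$ be a step function with at most $\sigma$ jumps. There is a step function $f:I\to\{0,1\}$ with at most $\sigma+2d$ jumps such that $\int fu=\int\theta u$.
\end{lemma}
\begin{proof}
First suppose that the values of $\theta$ are multiples of $2^{-j}$, and use induction on $j$. For $j=0$ take $f=\theta$. For $j>0$, let $g$ be the indicator of $\theta\ge1/2$, and put $\theta'=2\theta-g$. Both $g$ and $\theta'$ have at most $\sigma$ jumps, and the values of $\theta'$ are multiples of $2^{-(j-1)}$ in $[0,1]$. Let $f'$ be the function given by induction for $\theta'$.

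By Theorem \ref{thm:hobby} there is $\chi:I\to\{-1,1\}$ with at most $d$ jumps and $\int\chi(f'-g)u=0$. Define
\[
f_\pm=\tfrac12(f'+g)\pm\tfrac12\chi(f'-g).
\]
At each point one of $f_+,f_-$ equals $f'$ and the other equals $g$. Both satisfy $\int f_\pm u=\int\theta u$. Away from the jumps of $\chi$, the two functions together have as many jumps as $f'$ and $g$ together. At each jump of $\chi$ they have at most two. The total is at most $(\sigma+2d)+\sigma+2d$, so one of them has at most $\sigma+2d$ jumps.

For general $\theta$, approximate its values by dyadic rationals. The $\{0,1\}$-valued step functions with at most $\sigma+2d$ jumps form a compact subset of $L^1(I)$, so we may pass to a limit.
\end{proof}

We apply this lemma only to a coarse subdivision, where exhaustive search is cheap. For an integer $R\ge2$, put $\Gamma(R)=(2R)^{3d}$ if $R\ge3$, and $\Gamma(2)=1$. The case $R=2$ of the next lemma is the procedure of \cite{AG}.

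\begin{lemma}\label{lem:radix}
Let $v_1,\dots,v_r\in\mathbb Z^d$ and $\theta\in[0,1]^r$. Suppose $1,\dots,r$ is divided into at most $4d$ intervals, called \emph{cells}, each of length at most $h\le r$, and that $\theta$ is constant on each cell. Put $\rho=\lceil\log_Rh\rceil$. One can subdivide the cells by at most $6d\rho$ new cut points and find $\theta'\in[0,1]^r$, constant on each new cell, such that:
\begin{itemize}
\item[(1)] $\sum_j\theta'_jv_j=\sum_j\theta_jv_j$;
\item[(2)] each cell on which $\theta'$ is fractional is a single index, and the vectors $v_j$ of these indices are linearly independent.
\end{itemize}
The time is $(r+\Gamma(R))\poly(d,\log r,b)$, where $b$ bounds the bit length of the entries of the $v_j$ and of a common denominator of $\theta$.
\end{lemma}
\begin{proof}
Call a cell \emph{open} if its current value is fractional. The vector of an interval is the sum of the $v_j$ in it. Prefix sums give these vectors quickly.

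Begin with one variable in $[0,1]$ for each cell, and find a vertex of the polytope defined by equation (1). At a vertex the vectors of the open cells are linearly independent. In particular at most $d$ cells are open. We maintain this property, together with (1), through $\rho$ rounds.

In a round, suppose the open cells have length at most $h'$. Divide each into at most $R$ consecutive \emph{blocks} of length at most $\lceil h'/R\rceil$. List all the blocks in order as $1,\dots,J$, where $J\le dR$. Block $i$ has a vector $u_i$ and a current value $\eta_i$. These subdivisions do not yet count as cut points.

A \emph{pattern} consists of a set of at most $3d-1$ \emph{marked} blocks, and a value $0$ or $1$ for each maximal run of unmarked blocks. Its linear system is
\begin{equation}\label{eq:pattern}
\sum_{i=1}^J\eta'_iu_i=\sum_{i=1}^J\eta_iu_i ,
\end{equation}
where $\eta'_i\in[0,1]$ is a variable if block $i$ is marked, and is the value of its run otherwise.

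Some pattern has a feasible system. To see this, regard $u_i$ and $\eta_i$ as the values of step functions on $[i-1,i)$. The function $\eta$ has at most $d-1$ jumps. Lemma \ref{lem:exist} gives a function $f$ with at most $3d-1$ jumps. Mark block $i$ if $f$ jumps in $[i-1,i)$. Then $f$ is constant on every run of unmarked blocks, and $\eta'_i=\int_{i-1}^i f$ solves \eqref{eq:pattern}.

For $R\ge3$ we try all patterns. Their number is at most
\[
2^{3d}\sum_{j\le3d}\binom{dR}{j}\le2^{3d}\Bigl(\frac{eR}{3}\Bigr)^{3d}\le(2R)^{3d}.
\]
For $R=2$ we mark all the blocks, of which there are at most $2d\le 3d-1$. The current values show that this pattern is feasible.

Take a vertex solution of a feasible pattern, and add both ends of each marked block as cut points. This adds fewer than $6d$ cut points. The new values are constant on the new cells and preserve (1). The new open cells are marked blocks with linearly independent vectors, and they have length at most $\lceil h'/R\rceil$. After $\rho$ rounds they have length one, which proves (2).

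Each system has $O(d)$ variables. Its right side is the original vector $\sum_j\theta_jv_j$ minus an integer vector, namely the sum of the $v_j$ already fixed at value one. Bit lengths therefore do not accumulate between rounds, and the time bound follows.
\end{proof}

We now apply this to the flow $x'$ of Corollary \ref{cor:flow}. If $x'$ is integer, it already gives a selection of imbalance at most $\LP+1$. Otherwise choose a direction on each thread, and list the fractional arcs as $1,\dots,r$, thread by thread and in order along each thread. Let $\varepsilon_j=1$ if arc $j$ points along its thread, and $\varepsilon_j=-1$ otherwise. Define
\[
v_j=\varepsilon_jw_j,\qquad \theta_j=\varepsilon_jx'_j-\lfloor\varepsilon_jx'_j\rfloor,\qquad h=\lceil r/d\rceil .
\]
At the inner node between consecutive arcs $j$ and $j+1$ of a thread, flow balance shows that $\varepsilon_jx'_j-\varepsilon_{j+1}x'_{j+1}$ is an integer. Hence $\theta$ is constant on each thread. Since $d\ge3$ and $r\le\min\{3N,\,2k_2+2d\}$,
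\begin{equation}\label{eq:h}
h\le\min\{N,\ 3+2k_2/K\}.
\end{equation}
For $e\in\mathbb R^d$, let $\size(e)$ be the sum of the coordinates belonging to covariate 3, and put
\[
Q(e)=d\|e\|_2^2+P^2\size(e)^2 .
\]
Step 3 below is the method of conditional expectations for this quadratic form.

\begin{algorithm}[H]
\caption{Rounding with parameter $R$}\label{alg}
\begin{enumerate}
\item Cut the list $1,\dots,r$ at the ends of the threads and after every $h$-th arc. This gives at most $4d$ cells.
\item Obtain $\theta'$ from Lemma \ref{lem:radix}. Set $\xi_j=\theta'_j$ wherever $\theta'_j$ is $0$ or $1$.
\item Set $e=0$. For each remaining index $j$ in turn, choose $\xi_j\in\{0,1\}$ to minimize $Q(e+(\xi_j-\theta'_j)v_j)$, and add $(\xi_j-\theta'_j)v_j$ to $e$.
\item Put $y_j=x'_j+\varepsilon_j(\xi_j-\theta_j)$ on the fractional arcs, and $y_a=x'_a$ on all others. Let $S_0$ be the set of controls whose arcs have $y_a=1$.
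\item Add or remove $\bigl||S_0|-q\bigr|$ arbitrary controls to obtain a selection $S$. Output $S$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:error}
For $P\ge3$ and any integer $R\ge2$, Algorithm \ref{alg} returns a selection with
\[
IM(S)\le\LP+d\bigl(8+\sqrt P+6\lceil\log_Rh\rceil\bigr).
\]
Given $x'$, it runs in deterministic time $(N+\Gamma(R))\poly(K,\log N)$.
\end{theorem}
\begin{proof}
Put $\rho=\lceil\log_Rh\rceil$. On a fractional arc, $y_j$ equals $\lfloor x'_j\rfloor+\xi_j$ if $\varepsilon_j=1$, and $\lceil x'_j\rceil-\xi_j$ otherwise. So $y$ is an integer vector in $X$. By part (1) of Lemma \ref{lem:radix}, the final vector $e$ satisfies
\begin{equation}\label{eq:e}
e=\sum_j(\xi_j-\theta_j)v_j=\sum_a(y_a-x'_a)w_a .
\end{equation}

We first bound the violation of flow balance. Let $\mathrm{net}(v)$ be the inflow minus the outflow of $y$ at a level node $v$. If $v$ is the inner node between arcs $j$ and $j+1$ of a thread, then $\mathrm{net}(v)=\xi_j-\xi_{j+1}$. The vector $\xi$ is constant on each final cell, because the indices treated in Step 3 are cells by themselves. There are at most $d+6d\rho$ cut points inside threads. In addition, each of the at most $6d$ thread ends changes the balance of its node by less than one. Hence
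\[
\sum_v|\mathrm{net}(v)|\le7d+6d\rho .
\]
The number of controls of $S_0$ in level $v$ differs from the value of $y$ on the level arc of $v$ by $|\mathrm{net}(v)|$. With \eqref{eq:lip}, \eqref{eq:e} and Corollary \ref{cor:flow}, this gives
\[
IM(S_0)\le F(y)+\sum_v|\mathrm{net}(v)|\le\LP+1+\|e\|_1+7d+6d\rho .
\]
The control arcs carry a total of $q$ units in $x'$, so $|S_0|-q=\size(e)$. Adding or removing a control changes $IM$ by at most $P$. Step 5 therefore adds at most $P|\size(e)|$.

It remains to bound $e$. If $\xi_j$ in Step 3 were chosen at random with mean $\theta'_j$, the expected increase of $Q$ would be $\theta'_j(1-\theta'_j)Q(v_j)$. The minimizing choice does at least as well. Since $\|v_j\|_2^2\le P$, $|\size(v_j)|\le1$ and $P\le d$, we have $Q(v_j)\le2dP$. At most $d$ indices are treated, so finally $Q(e)\le d^2P/2$. By the Cauchy--Schwarz inequality,
\[
\|e\|_1+P|\size(e)|\le\sqrt d\,\|e\|_2+P|\size(e)|\le\sqrt{2Q(e)}\le d\sqrt P .
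\]
Adding the estimates proves the bound. The running time is dominated by Lemma \ref{lem:radix}.
\end{proof}

We now choose $R$ as large as nearly linear time allows.

\begin{theorem}\label{thm:main}
For any number of covariates and any selection size $q\le n'$, a selection $S$ with
\[
IM(S)\le\OPT+120K^2
\]
can be found in expected time $N\poly(K,\log N)$, or in deterministic time $N^{1+o(1)}\poly(K)$. For $P\ge3$ the same selection satisfies
\[
IM(S)\le\LP+d\left(8+\sqrt P+6\left\lceil\min\Bigl\{1,\frac{8d}{\log N}\Bigr\}\log\Bigl(3+\frac{2k_2}{K}\Bigr)\right\rceil\right).
\]
\end{theorem}
\begin{proof}
For $K=0$ use Lemma \ref{lem:oracle}. Otherwise put $\zeta=N^{1/(3d)}$.

If $\zeta\ge6$, take $R=\lfloor\zeta/2\rfloor$. Then $R\ge3$, $R\ge\sqrt\zeta$ and $\Gamma(R)\le N$. If $\zeta<6$, take $R=2$. Then $\Gamma(R)=1$ and $\log N<8d$. In both cases
\[
\frac1{\log R}\le\min\Bigl\{1,\frac{8d}{\log N}\Bigr\}.
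\]
Theorem \ref{thm:error} and the second bound in \eqref{eq:h} give the second inequality. The first bound in \eqref{eq:h} gives $\lceil\log_Rh\rceil\le8d$. Since $3\le P\le d\le3K/2$, the error is at most
\[
d\bigl(8+\sqrt d+48d\bigr)\le52d^2\le120K^2 .
\]

The algorithm makes the $\poly(K,\log N)$ flow computations of Lemma \ref{lem:lp}. All its other steps are deterministic and take $N\poly(K,\log N)$ time. Theorem \ref{thm:flow} gives the two running times.
\end{proof}

The same rounding gives the result on necklaces mentioned in the introduction.

\begin{corollary}
A necklace with $N$ beads in $d$ colors, each color occurring an even number of times, can be divided evenly between two parties with at most $48d^2$ cuts in deterministic time $N\poly(d,\log N)$.
\end{corollary}
\begin{proof}
Let $v_j$ be the unit vector of the color of bead $j$. Apply Lemma \ref{lem:radix} with $\theta\equiv1/2$, a single cell, and $R$ chosen as above. Then $\rho\le8d$. By part (2), each color has at most one fractional bead. By part (1), each color has an integer total. So no bead is fractional, and $\theta'$ is the required division.
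\end{proof}

\section{Conclusions}\label{sec:concl}

The flow method for two covariates extends to any number of covariates in nearly linear time. The price is an additive error that depends only on the number of additional levels. For fixed $K$, the imbalance per treatment sample is within $O(1/n)$ of the optimum, however many levels the first two covariates have.

For $P=3$ and $k_2=O(K)$, Theorem \ref{thm:main} gives error $O(K)$, which is optimal up to a constant factor by Theorem \ref{thm:np}. In general our upper bound is $O(K^2)$ and our lower bounds are linear in $K$. We have not closed this gap. A polynomial time version of Lemma \ref{lem:radix} with $O(d)$ cut points in total would close it for every fixed $P$.

\begin{appendices}

\section{Hardness for $P=3$}\label{app:hard}

Any nonnegative integers $\ell_{p,i}$ that sum to $n$ for each $p$ are the level counts of some treatment group. It therefore suffices to specify these counts and the controls. We take $q=n$ throughout. The first result is a gap version of the reduction in \cite{HR}.

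\begin{theorem}\label{thm:np}
Unless $\mathrm P=\mathrm{NP}$, there is $c>0$ such that no polynomial time algorithm guarantees $IM(S)\le\OPT+cK$, even for $P=3$ and $k_1=k_2=K$.
\end{theorem}
\begin{proof}
Take an instance of three-dimensional matching as in Theorem \ref{thm:sources}(a), with $K$ elements in each coordinate and at least $K$ triples. Make each triple a control and set every $\ell_{p,i}=1$. A perfect matching has imbalance zero. In any selection $S$, the positive discrepancies sum to $IM(S)/2$. Removing at most that many controls leaves a matching. So if every matching has at most $(1-\gamma)K$ triples, then $\OPT\ge2\gamma K$. Take $c=\gamma$.
\end{proof}

The other two bounds use one construction. Let $D$ be an acyclic directed multigraph with a node $s_0$ that has no entering arc and a node $t_0$ that has no leaving arc. Its arcs have colors $0,1,\dots,k$. Let $n$ be the number of nodes minus one, and let $r_1,\dots,r_k$ be nonnegative integers with sum at most $n$.

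Covariate 1 has a level for each node other than $t_0$, and covariate 2 has a level for each node other than $s_0$. All these levels have treatment count one. Covariate 3 has counts $r_1,\dots,r_k$ on colors $1,\dots,k$, and count $n-\sum_ir_i$ on color $0$. An arc $(u,v)$ of color $i$ gives a control $(u,v,i)$. Each node $v\ne s_0,t_0$ gives a control $(v,v,0)$.

A set of controls balances the first two covariates exactly when it uses one arc leaving $s_0$, one arc entering $t_0$, and, at each other node $v$, either the control $(v,v,0)$ or one entering and one leaving arc. Since $D$ is acyclic, the arcs used form a single path. Thus a set of controls with imbalance zero exists if and only if $D$ has an $s_0$--$t_0$ path with exactly $r_i$ arcs of color $i$ for every $i\ge1$.

\begin{theorem}
Let $P=3$.
\begin{itemize}
\item[(a)] Let $g$ be computable with $g(K)=o(K)$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm with running time $f(K)N^{O(1)}$, for computable $f$, guarantees $IM(S)\le\OPT+g(K)$.
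\item[(b)] Detecting a triangle in a graph with $m$ edges reduces in $O(m)$ time to deciding whether $\OPT=0$ in an instance with $k_3=2$ and $N=O(m)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take a unary bin packing instance with item sizes $a_1,\dots,a_b$ and $k$ bins of capacity $C\ge2$. After adding unit items we may assume $\sum_j a_j=kC$. Take nodes $o_0=s_0,o_1,\dots,o_b=t_0$. Join $o_{j-1}$ to $o_j$ by $k$ internally disjoint paths of $a_j$ arcs each, where the $i$-th path has color $i$. Set every $r_i=C$. The required path exists exactly when the items can be packed. Also $n\ge kC\ge k+1$, so the third covariate has no more levels than the other two.

Take $T$ copies of this instance on disjoint sets of levels, where $T$ is the least positive integer with $g(T(k+1))<T$. Then $K=T(k+1)$ is a computable function of $k$. If the items can be packed, the algorithm returns imbalance less than $T$. Otherwise every copy contributes at least one, and the imbalance is at least $T$. The claim follows from Theorem \ref{thm:sources}(b).

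(b) Remove isolated vertices and number the rest $1,\dots,b$. Form two directed chains $A_0\to A_1\to\dots\to A_b$ and $E_1\to\dots\to E_b$, with all arcs of color $1$. Put $s_0=A_0$ and $t_0=E_b$. Add nodes $B_v$ and $C_v$ for each vertex $v$. For each ordered pair $(u,v)$ of adjacent vertices, add the arcs $A_u\to B_v$, $B_u\to C_v$ and $C_u\to E_v$ of color $0$.

An $s_0$--$t_0$ path corresponds to a walk of length three from some $u$ to some $v$, and it has $u+(b-v)$ arcs of color $1$. With $r_1=b$, the required path exists exactly when some such walk is closed, that is, when the graph has a triangle.
\end{proof}

\section{Results used from the literature}\label{app:cited}

\begin{theorem}[\cite{Wice,BCK}]\label{thm:flow}
Consider a network with $m$ nodes and arcs in total, whose capacities, supplies and costs are integers of at most $b$ bits. An integer minimum cost flow can be found exactly in expected time $m\poly(b,\log m)$, and in deterministic time $m^{1+o(1)}\poly(b)$.
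\end{theorem}

\begin{theorem}[{\cite[Theorem 6.4.9 and Lemma 6.5.15]{GLS}}]\label{thm:gls}
Let a polyhedron in $\mathbb R^d$ be defined by inequalities of encoding length at most $\varphi$, and be given by a separation oracle that returns these inequalities. Let a linear objective of encoding length at most $\varphi$ have a finite maximum on it. With $\poly(d,\varphi)$ time and oracle calls, one can find the maximum and a basic optimal dual solution supported on inequalities returned by the oracle. The query points have encoding length $\poly(d,\varphi)$.
\end{theorem}

\begin{theorem}[Hobby and Rice \cite{HoR}]\label{thm:hobby}
For every integrable $u:I\to\mathbb R^d$ on a bounded interval, there is a step function $\chi:I\to\{-1,1\}$ with at most $d$ jumps such that $\int\chi u=0$.
\end{theorem}

\begin{theorem}\label{thm:sources}
(a) \cite{Pet} For some $\gamma>0$, it is NP-hard to distinguish instances of three-dimensional matching that have a perfect matching from those in which every matching covers at most a fraction $1-\gamma$ of the elements.

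(b) \cite{JKMS} Bin packing with sizes written in unary is W[1]-hard when parameterized by the number of bins.
\end{theorem}

\end{appendices}

\end{document}
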